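# Tight Communication Bounds for Distributed Learning of Discrete Distributions with Shared Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Grigorescu, Li, Natarajan, Onak and Schmidt proved that learning a distribution on $[n]$ to $\ell_1$-error $\varepsilon$, with one sample per server, takes $\Omega(\frac{n}{\varepsilon^2}\log n)$ bits of blackboard communication. Their theorem and its later refinements concern classical servers. We determine the complexity of this problem, up to a constant factor, when the servers are quantum and share arbitrary entanglement. It is

$$\Theta\Big(\frac{n}{\varepsilon^2}\log(2+\varepsilon^2 n)\Big).$$

In particular:

1. The $\Omega(\frac{n}{\varepsilon^2}\log n)$ bound holds against unlimited entanglement and interaction whenever $\varepsilon\ge n^{-1/2+\Omega(1)}$. It holds for all $\varepsilon$ if each server's share of the entangled state has dimension at most $n^{1-\Omega(1)}$. Dimension one is the original theorem.

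2. For unlimited entanglement this range of $\varepsilon$ cannot be enlarged. When $\varepsilon=O(n^{-1/2})$, a sample-optimal protocol needs only a constant number of bits per server on average.

## 1 Introduction

### 1.1 Background and Motivation

Many servers each observe one sample from an unknown distribution $P$ on $[n]$, and a referee must estimate $P$. The servers can simply publish their samples. We ask when quantum resources permit anything cheaper.

**Distributed Density Estimation.** Learning $P$ to $\ell_1$-error $\varepsilon$ takes $\Theta(n/\varepsilon^2)$ samples, so publishing the data costs $O(\frac n{\varepsilon^2}\log n)$ bits. Theorem 1 of Diakonikolas et al. [1] says that no classical blackboard protocol saves more than a constant factor. Later work found the finer tradeoff: with $\ell\le\log n$ bits per server, $\Theta(n^2/(\varepsilon^22^\ell))$ servers are necessary and sufficient [2–6].

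**Entanglement.** The classical lower bounds rely on the samples remaining independent after conditioning on the transcript. Entanglement destroys this property. Counting samples still gives a bound of $\Omega(n/\varepsilon^2)$ bits, but it says nothing about the factor $\log n$, which is the content of the theorem.

**Communication Model.** The servers, also called *players*, and the referee share a quantum state that is prepared before the samples are drawn. They take turns measuring their own registers and writing bits on a public blackboard, in an adaptive order. By teleportation, this model includes point-to-point quantum messages on a public schedule, at two bits per qubit. Section 2 has the formal definition.

Table 1: Total communication with one sample per player. Here $c>0$ is any constant.

| Shared resource | Regime | Bits | Reference |
|:--|:--|:--:|:--|
| Randomness | all $\varepsilon$ | $\Theta(\frac n{\varepsilon^2}\log n)$ | [1] |
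| Entangled shares of dimension $\le n^{1-c}$ | all $\varepsilon$ | $\Theta(\frac n{\varepsilon^2}\log n)$ | Theorem 1 |
| Unlimited entanglement | $\varepsilon\ge n^{-1/2+c}$ | $\Theta(\frac n{\varepsilon^2}\log n)$ | Theorem 1 |
| Unlimited entanglement | all $\varepsilon$ | $\Theta(\frac n{\varepsilon^2}\log(2+\varepsilon^2n))$ | Theorems 1, 2 |

### 1.2 Our Contributions

Throughout, $n\ge2$ and $0<\varepsilon\le1/32$. A protocol *learns to error $\varepsilon$* if, for every $P$ on $[n]$, its output satisfies $\|\widehat P-P\|_1\le\varepsilon$ with probability at least $9/10$. Its *share dimension* is the largest dimension of a player's part of the initial state. The referee's part and all local workspace are unrestricted. The constants in the following theorems are absolute.

**Total Communication.** Our main result strengthens Theorem 1 of [1].

**Theorem 1.** *Let $1\le d\le\infty$. Consider a blackboard protocol of share dimension at most $d$, with any number of players holding one sample each, that learns to error $\varepsilon$. For some $P$, the expected number of bits written by the players is*

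$$\Omega\Big(\frac n{\varepsilon^2}\log\Big(2+\varepsilon^2n+\frac nd\Big)\Big).$$

*This holds even if the referee may write for free.*

The case $d=1$ is the theorem of [1]. For $d=\infty$ we give a matching protocol.

**Theorem 2.** *There is an entanglement-assisted blackboard protocol with $O(n/\varepsilon^2)$ players, holding one sample each, that learns to error $\varepsilon$. In every execution, the players and the referee together write $O(\frac n{\varepsilon^2}\log(2+\varepsilon^2n))$ bits.*

Thus $O(n/\varepsilon^2)$ bits suffice if and only if $\varepsilon=O(n^{-1/2})$. The protocol uses only public randomness and bipartite entanglement between each player and the referee.

**Bounded Messages.** The proof of Theorem 1 also extends the classical tradeoff, which is the case $d=1$ of the next statement.

**Theorem 3.** *Suppose a blackboard protocol of share dimension at most $d$ learns to error $\varepsilon$ with $N$ players, each holding one sample and writing at most $\ell$ bits. Then*

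$$N=\Omega\bigg(\frac n{\varepsilon^2}\max\Big\{1,\ \frac{n}{d\,2^\ell},\ \Big(\frac{\varepsilon^2n}{8^{\ell}}\Big)^{1/4}\Big\}\bigg).$$

We do not claim that Theorem 3 is tight for large $d$.

### 1.3 Comparison to Related Work

The classical problem has been studied with one sample per player [1–6] and with several [7, 8]. Closest to our proof is the Fisher information method of Barnes, Han and Özgür [3], extended to $\ell_q$ losses in [6]. We use the paired perturbations of [1] and the integration by parts behind the van Trees inequality. Theorem 2 shows that the conclusions of these works cannot carry over unchanged to entangled players.

Distributed quantum inference under communication constraints was recently studied in [9, 10]. Those papers concern testing properties of quantum states with one-way messages. We know of no earlier tight bound for distribution learning by entangled, interacting players.

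In quantum channel estimation, Fisher information is bounded by choosing a purification in which different channel uses contribute orthogonally [11, 13], or by using the right logarithmic derivative [12]. Step 2 of our Proposition 1 is a blackboard version of that idea, and it yields the term $n/d$. The new part is the dimension-free bound in Steps 3 and 4.

Our protocol builds on remote state preparation [16], the angle-doubling method of Cirac, Dür, Kraus and Lewenstein [14], and phase estimation with a sine state [17]. Compressing many weak nonlocal gates together to save communication appears in Berry [15]. What we need beyond these ideas is the sharp dependence on $n$ in Lemma 2.

## 2 Preliminaries

**Notation.** Logarithms are base two, $\preceq$ is the semidefinite order, and $Z=\mathrm{diag}(1,-1)$. The trace distance of two states is half the trace norm of their difference. An operator on one tensor factor acts as the identity on the others.

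**Protocols.** The referee is party $0$. Player $j\in[N]$ holds $X_j\sim P$, independently of the others. The parties share a unit vector $\psi$ in a finite-dimensional space $\mathcal H=\mathcal H_0\otimes\dots\otimes\mathcal H_N$. Mixed states are covered by giving the referee a purification. The share dimension is $\max_{j\ge1}\dim\mathcal H_j$, and $d=\infty$ means that no bound is imposed on it.

A protocol is a finite binary tree in which every internal node is owned by a party. The owner may append private workspace. She then performs a two-outcome quantum measurement on her registers, chosen according to the node and her sample, and writes the outcome. At a leaf, the referee performs a last measurement with finitely many outcomes and outputs $\widehat P$. Public randomness may select the whole protocol. We write $\ell_j(v)$ for the number of bits written by party $j$ on the path to node $v$.

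**The Product Form.** Call a family $(F_v)$ of operators on $\mathcal H_j$ *$j$-consistent* if

- $F_{v0}+F_{v1}=F_v$ at every node $v$ owned by $j$, and
- $F_{v0}=F_{v1}=F_v$ at every other internal node.

Fix the public randomness. Let $L$ be the product of player $j$'s Kraus operators on the path to $v$ when her sample is $x$, and set $M^j_v(x)=L^\dagger L$. This family is $j$-consistent, equals $I$ at the root, and satisfies $0\preceq M^j_v(x)\preceq I$. Define $M^0_v$ for the referee in the same way. On samples $x_1,\dots,x_N$, leaf $\tau$ is reached with probability

$$\langle\psi|\,M^0_\tau\otimes M^1_\tau(x_1)\otimes\dots\otimes M^N_\tau(x_N)\,|\psi\rangle. \tag{1}$$

The family $2^{-\ell_j(v)}I$ is also $j$-consistent. It describes a player who writes fair coin flips.

**Claim 1.** *If $F^j$ is $j$-consistent for $j=0,\dots,N$, then $\sum_\tau\bigotimes_jF^j_\tau=\bigotimes_jF^j_{\rm root}$, where the sum is over leaves.*

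*Proof.* The tensor products at the two children of a node add up to the tensor product at that node. ∎

## 3 Our Techniques

We first construct the protocol and then prove the lower bounds.

### 3.1 The Algorithm and Its Analysis

The referee keeps a quantum counter for each $u\in[n]$, and each player advances the counter of her sample by a small phase. The counts are needed only to additive accuracy about $1/\varepsilon$, so rotations by angle $O(\varepsilon)$ suffice. The main point is that such a weak rotation is cheap even though the referee does not know which counter is being rotated.

**Reading a Counter.** The following estimate is standard [17].

**Lemma 1.** *Let $K\ge2$ and $a_z=\sqrt{2/K}\sin(\pi z/K)$. There is a measurement that, given $\sum_{z=0}^{K-1}a_ze^{i\omega z}|z\rangle$ with $\omega\in[0,\pi]$, returns $\widehat\omega$ with $\mathbb E|\widehat\omega-\omega|\le7/K$.*

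*Proof.* Measure in the Fourier basis, with outcomes $\nu\in\frac{2\pi}K\mathbb Z\cap(-\pi,\pi]$. Put $\zeta=e^{i(\omega-\nu)}$. Outcome $\nu$ has amplitude $K^{-1/2}\sum_za_z\zeta^z$. Since $a_0=a_K=0$,

$$(1-\zeta)\sum_{z=0}^{K-1}a_z\zeta^z=\sum_{z=1}^K(a_z-a_{z-1})\zeta^z.$$

Parseval's identity gives $\mathbb E|1-\zeta|^2=\sum_{z=1}^K(a_z-a_{z-1})^2\le2\pi^2/K^2$. Return $\widehat\omega=|\nu|$. Its error is at most the distance from $\nu$ to $\omega$ on the circle, which is at most $\frac\pi2|1-\zeta|$. Finally, $\pi^2/\sqrt2<7$. ∎

**Rotating at Hidden Locations.** Suppose the referee holds a qubit $Q_{j,u}$ for each $j\in[N]$ and $u\in[n]$. Let $Z_{j,u}$ denote $Z$ acting on that qubit.

**Lemma 2.** *Let $0<\phi\le1/2$, and let player $j$ hold any $x_j\in[n]$. There is a protocol that applies $\prod_j\exp(i\phi Z_{j,x_j})$ to within trace distance $1/100$, for every initial state of the referee's registers. It always writes at most*

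$$O\big(N\log(2+\phi^2n)+N\phi\log(nN)+\log^2(1/\phi)\big)$$

*bits.*

*Proof.* There is one round for each integer $r\ge0$ such that $\alpha_r:=2^r\phi\le1/2$. Initially all players are active. Consider a round with angle $\alpha=\alpha_r$ and active set $J$ of size $m$. Put $\delta=10^{-8}\sqrt\alpha$. By purifying, we may assume that the referee's registers start the round in a pure state $|\xi\rangle$.

*Step 1: preparing controls.* Let $w=\cos^2\alpha+n\sin^2\alpha$. For this round, each player shares with the referee $\lceil2w\ln n\rceil$ copies of

$$w^{-1/2}\Big(\cos\alpha\,|0,0\rangle+\sin\alpha\sum_{u\in[n]}|u,u\rangle\Big).$$

An active player $j$ tests her half of each copy for the vector $(|0\rangle+|x_j\rangle)/\sqrt2$. A test succeeds with probability $1/(2w)$, and then the referee's half is exactly

$$\cos\alpha\,|0\rangle+\sin\alpha\,|x_j\rangle.$$

She writes the index of her first success in a prefix-free code of logarithmic length. All her tests fail with probability at most $1/n$. In that case she writes $x_j$, and the referee prepares this state directly. By Jensen's inequality her expected cost is $O(\log(2+\alpha^2n))$.

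*Step 2: coupling.* For each $j\in J$, the referee applies $iZ_{j,u}$ controlled on the $j$th control register being $|u\rangle$, for $u\in[n]$. With $\mathcal V=\prod_{j\in J}\{0,x_j\}$, the state becomes

$$\sum_{y\in\mathcal V}|y\rangle\otimes\prod_{j:\,y_j=0}(\cos\alpha)\prod_{j:\,y_j\ne0}(i\sin\alpha\,Z_{j,x_j})\,|\xi\rangle. \tag{2}$$

*Step 3: erasing the controls together.* Let $k=\lfloor m\alpha^2/\delta\rfloor$. Let $\mathcal T$ be the set of strings in $\{0,\dots,n\}^J$ with at most $k$ nonzero entries, so $|\mathcal T|\le(nN+1)^k$. Set

$$b=\lceil2\log(|\mathcal T|+2^m)+\log(1/\delta)\rceil.$$

Draw independent uniform public vectors $h_{j,u}\in\mathbb F_2^b$, and define $h(y)=\sum_{j:\,y_j\neq0}h_{j,y_j}$.

The referee measures whether $y\in\mathcal T$. It aborts if the answer is no, or if $h$ is not injective on $\mathcal T$. Otherwise it applies the isometry $|y\rangle\mapsto|h(y)\rangle$, measures these $b$ qubits in the Hadamard basis, and writes the outcome $\sigma\in\mathbb F_2^b$.

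Each active player then writes $s_j=(-1)^{\sigma\cdot h_{j,x_j}}$, and retires if $s_j=1$.

*Effect of a round.* Distinct strings collide under $h$ with probability $2^{-b}$. Hence $h$ is injective on $\mathcal T\cup\mathcal V$ except with probability $\delta$. Fix such an $h$. The referee's isometry then extends, by the same formula, to the span of $\mathcal T\cup\mathcal V$.

Suppose we skipped the membership test and applied this extension to (2). Outcome $\sigma$ would act on $|\xi\rangle$ by

$$2^{-b/2}\prod_{j\in J}\big(\cos\alpha+is_j\sin\alpha\,Z_{j,x_j}\big)=2^{-b/2}\prod_{j\in J}\exp(is_j\alpha Z_{j,x_j}).$$

So $\sigma$ would be uniform. Injectivity on $\mathcal V$ means that the vectors $h_{j,x_j}$ are linearly independent, so the signs $s_j$ would be independent and uniform.

Define the *ideal round* to perform Step 1, draw independent uniform signs, apply these rotations, and charge $b+m+1$ further bits. The extra bit is the abort flag.

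In (2), the number of nonzero entries of $y$ is distributed as $\mathrm{Bin}(m,\sin^2\alpha)$. By Markov's inequality the membership test fails with probability at most $\delta$. When it succeeds, it moves the state by at most $\sqrt\delta$ in trace distance. Therefore the joint output of a real round (signs, cost and quantum state) is within $2\delta+\sqrt\delta\le3\sqrt\delta$ of the ideal one. Over all rounds these errors sum to at most

$$3\cdot10^{-4}\sum_r\alpha_r^{1/4}<1/200.$$

*Correctness of the ideal process.* A player who is active at the start of round $r$ has received total angle $-\sum_{r'<r}\alpha_{r'}=\phi-\alpha_r$. She therefore retires with total angle exactly $\phi$. Players still active after the last round write their samples, and the referee corrects their rotations directly. The ideal process thus applies the required unitary exactly.

*Cost.* In the ideal process, $N2^{-r}$ players are active in round $r$ in expectation. Step 1 costs

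$$\sum_rN2^{-r}\,O\big(\log(2+4^r\phi^2n)\big)=O\big(N\log(2+\phi^2n)\big).$$

In Step 3 we have $b=O(m+k\log(nN)+\log(1/\delta))$. Summed over rounds, $m$ has expectation at most $2N$, and $\log(1/\delta)$ contributes $O(\log^2(1/\phi))$. The expected sum of the values of $k$ is at most

$$10^8\sum_rN2^{-r}\alpha_r^{3/2}=10^8N\phi\sum_r\alpha_r^{1/2}=O(N\phi).$$

In expectation at most $2N\phi$ players remain at the end, and they write $O(N\phi\log n)$ bits.

Finally, abort if the cost is about to exceed 200 times the resulting bound on the ideal expected cost. By Markov's inequality this adds at most $1/200$ to the error. ∎

**Proof of Theorem 2.** Set

$$N=\lceil40000\,n/\varepsilon^2\rceil,\qquad K=\lceil600\,n/\varepsilon\rceil,\qquad\phi=\frac{\pi K}{2N}.$$

Then $\phi=\Theta(\varepsilon)$ and $\phi\le1/2$.

We first turn two rotations by $\phi$ into a phase of our choice. For a one-qubit unitary $V$, the matrix $V^\dagger e^{i\phi Z}Ve^{i\phi Z}$ lies in $SU(2)$. Its trace is $2\cos2\phi$ when $V=I$, and $2$ when $V$ is the bit flip. The unitary group is connected, so every intermediate trace occurs. For $0\le z<K$ we have $\pi z/N\in[0,2\phi]$. Hence there are a unitary $V_z$ and a unit vector $\eta_z$ with

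$$V_z^\dagger e^{i\phi Z}V_ze^{i\phi Z}\,\eta_z=e^{i\pi z/N}\eta_z. \tag{3}$$

For each $u\in[n]$ the referee prepares a counter in the state $\sum_za_z|z\rangle$. Write $z_u$ for its value. In the following steps, the referee's own operations on $Q_{j,u}$ are coherently controlled by $z_u$.

1. Prepare every $Q_{j,u}$ in the state $\eta_{z_u}$.
2. Run Lemma 2, then apply $V_{z_u}$ to every $Q_{j,u}$.
3. Run Lemma 2 again, then apply $V_{z_u}^\dagger$ to every $Q_{j,u}$.
4. Undo the preparation in step 1.

Suppose first that both calls are exact. If $u\ne X_j$, the operations on $Q_{j,u}$ cancel. If $u=X_j$, they produce the phase (3). So counter $u$ ends in the state $\sum_za_ze^{i\omega_uz}|z\rangle$, where $\omega_u=\pi P_N(u)$ and $P_N$ is the empirical distribution.

Apply Lemma 1 to each counter and set $\widetilde P(u)=\widehat\omega_u/\pi$. Then

$$\mathbb E\|\widetilde P-P\|_1\le\frac{7n}{\pi K}+\sqrt{\frac nN}\le\frac\varepsilon{100}.$$

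Output a distribution $\widehat P$ nearest to $\widetilde P$ in $\ell_1$. This at most doubles the error, so the failure probability is at most $1/50$. The two inexact calls raise it to at most $1/25$.

For the cost, note that

$$\varepsilon\log(n/\varepsilon)=\varepsilon\log(\varepsilon^2n)+3\varepsilon\log(1/\varepsilon)=O\big(\log(2+\varepsilon^2n)\big)$$

and $\log^2(1/\phi)=O(N)$. The bound of Lemma 2 is therefore $O(N\log(2+\varepsilon^2n))$. ∎

### 3.2 Proofs of the Lower Bounds

The referee's bits are free, so we make its last measurement part of the tree. The output is then a function of the leaf. We may assume that $n$ is even, since otherwise we can leave one symbol unused.

Fix the public randomness, a distribution $P$ of full support, and functions $f_1,\dots,f_n$ from leaves to $[-1,1]$. Define the *sensitivity*

$$\mathrm{Sens}=\sum_{j=1}^N\sum_{u=1}^nP(u)\Big(\mathbb E[f_u\mid X_j=u]-\mathbb E[f_u]\Big).$$

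We show that learning forces this quantity to be large, while short messages force it to be small.

**Learning Forces High Sensitivity.**

**Lemma 3.** *Suppose a protocol achieves $\ell_1$-error $\varepsilon$ with probability at least $7/8$ for every $P$. Then there are a value of the public randomness, a distribution with $\min_uP(u)\ge1/(2n)$, and functions $f_u$ for which $\mathrm{Sens}\ge n/(256\varepsilon)$.*

*Proof.* Let $\gamma=16\varepsilon\le1/2$. Draw $\theta$ uniformly from $[-1,1]^{n/2}$ and set

$$P_\theta(2t-1)=\frac{1+\gamma\theta_t}n,\qquad P_\theta(2t)=\frac{1-\gamma\theta_t}n.$$

Let $g_t=1$ if $\widehat P(2t-1)\ge\widehat P(2t)$, and $g_t=-1$ otherwise. Put $W=\sum_{t:\,\theta_tg_t<0}|\theta_t|$.

A pair with $\theta_tg_t<0$ contributes at least $2\gamma|\theta_t|/n$ to the error. Hence $W\le n/32$ on success, and $W\le n/2$ always. It follows that

$$\mathbb E\sum_t\theta_tg_t=\frac n4-2\,\mathbb EW\ge\frac n4-\frac n{16}-\frac n8=\frac n{16}.$$

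Fix public randomness for which the left side is still at least $n/16$. Then $F_t(\theta)=\mathbb E_{P_\theta}[g_t]$ is a polynomial, and

$$\partial_tF_t=\frac\gamma n\sum_j\big(\mathbb E[g_t\mid X_j=2t-1]-\mathbb E[g_t\mid X_j=2t]\big).$$

Integration by parts gives $\mathbb E_\theta[\theta_tF_t]=\mathbb E_\theta[\frac{1-\theta_t^2}2\partial_tF_t]$. So some $\theta$ satisfies $\sum_t\frac{1-\theta_t^2}2\partial_tF_t\ge n/16$. Take $P=P_\theta$ and

$$f_u=\pm\frac{1-\theta_t^2}{2nP(u)}\,g_t,$$

with sign $+$ for $u=2t-1$ and sign $-$ for $u=2t$. Then $|f_u|\le1$, and $\gamma\,\mathrm{Sens}=\sum_t\frac{1-\theta_t^2}2\partial_tF_t\ge n/16$. ∎

**Short Messages Force Low Sensitivity.** The next proposition is the core of the argument. For classical players, the contributions to the score are orthogonal, and a player who writes $\ell$ bits contributes variance at most $2^\ell$. With entanglement an operator form of orthogonality survives, but the variance bound fails because of small eigenvalues.

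We cut off those eigenvalues. This restores a variance bound and breaks orthogonality. We then control the resulting cross terms by comparison with protocols in which some players write coin flips.

**Proposition 1.** *Consider a protocol with fixed public randomness, $N$ players and share dimension at most $d$. Let $\ell>0$, and suppose that on every path at most $H$ players write more than $\ell$ bits. Put $\kappa=2^\ell(N/n^2)^{1/3}$. If $\min_uP(u)\ge1/(2n)$, then*

$$\mathrm{Sens}^2\le\min\big\{2nN,\ \ 2^\ell dN+2nH,\ \ 72\kappa nN+4nH\big\}.$$

*Proof.* Write $\mathbb E_u$ for expectation over $u\sim P$. For $j\ge1$ define

$$M^j_v=\mathbb E_uM^j_v(u),\qquad A^j_v(u)=M^j_v(u)-M^j_v.$$

Both families are $j$-consistent, and $A^j_{\rm root}(u)=0$.

We may assume that every $M^j_v$ with $j\ge1$ is invertible. Indeed, replacing $M^j_v(u)$ by $(1-\rho)M^j_v(u)+\rho2^{-\ell_j(v)}I$ preserves the properties listed in Section 2, and by (1) the sensitivity is continuous as $\rho\to0$.

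Call a pair $(j,\tau)$ *light* if $\ell_j(\tau)\le\ell$, and *heavy* otherwise.

*Step 1: one player at one leaf.* Drop the indices $j,\tau$. We claim that

$$\|A(u)\|\le1,\qquad\mathbb E_uA^2\preceq M,\qquad\mathbb E_u[AM^{-1}A]\preceq2nM,\qquad\mathbb E_u[AM^{-1}A]\preceq dI. \tag{4}$$

The first two follow from $0\preceq M(u)\preceq I$.

For the third, $M(u)\preceq2nM$ gives $M(u)^{1/2}M^{-1}M(u)^{1/2}\preceq2nI$, and so $M(u)M^{-1}M(u)\preceq2nM(u)$. Now use $\mathbb E_u[AM^{-1}A]=\mathbb E_u[M(u)M^{-1}M(u)]-M$.

For the fourth, the operator is positive semidefinite and has trace $\mathrm{tr}(M^{-1}\mathbb E_uA^2)\le d$.

*Step 2: orthogonality.* For $S\subseteq[N]$ define

$$\psi^S_\tau=\Big(\prod_{j\in[N]\setminus S}2^{-\ell_j(\tau)/2}\Big)\Big(\bigotimes_{j\in S\cup\{0\}}(M^j_\tau)^{1/2}\Big)\psi,\qquad\Psi^S=\bigoplus_\tau\psi^S_\tau.$$

This represents the protocol in which the players outside $S$ write coin flips. By Claim 1, $\Psi^S$ is a unit vector. For $j\in S$,

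$$\psi^S_\tau=2^{\ell_j(\tau)/2}(M^j_\tau)^{1/2}\,\psi^{S\setminus j}_\tau. \tag{5}$$

For operators $Y(u)$ on $\bigoplus_\tau\mathcal H$, write $\langle Y\rangle_S=\mathbb E_u\langle\Psi^S|Y(u)|\Psi^S\rangle$.

Given Hermitian operators $F^j_\tau(u)$ on $\mathcal H_j$, let $\widetilde F^j(u)$ be the block-diagonal operator whose block at $\tau$ is

$$(M^j_\tau)^{-1/2}F^j_\tau(u)(M^j_\tau)^{-1/2}.$$

Put $\widetilde F^S=\sum_{j\in S}\widetilde F^j$. Operators that belong to different players commute.

Let $f(u)$ act on block $\tau$ as the scalar $f_u(\tau)$. By (1) and independence of the samples,

$$\mathrm{Sens}=\langle\widetilde A^{[N]}f\rangle_{[N]}. \tag{6}$$

By Claim 1 and $A^j_{\rm root}=0$,

$$\langle\widetilde A^j\widetilde A^k\rangle_S=0\qquad\text{for distinct }j,k\in S. \tag{7}$$

The third bound in (4) says that $\mathbb E_u(\widetilde A^j)^2\preceq2nI$. Consequently

$$\langle(\widetilde A^S)^2\rangle_S\le2nN\qquad\text{for every }S. \tag{8}$$

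Next, suppose that $F=A$ on heavy pairs and that $\mathbb E_u[FM^{-1}F]\preceq aI$ on light pairs. By (5), a light pair contributes at most $2^\ell a\|\psi^{S\setminus j}_\tau\|^2$ to $\langle(\widetilde F^j)^2\rangle_S$. A heavy pair contributes at most $2n\|\psi^S_\tau\|^2$. Summing over $j$ and $\tau$ gives

$$\sum_{j\in S}\langle(\widetilde F^j)^2\rangle_S\le2^\ell aN+2nH. \tag{9}$$

By (6) and Cauchy–Schwarz, $\mathrm{Sens}^2\le\langle(\widetilde A^{[N]})^2\rangle_{[N]}$. The first bound of the proposition now follows from (8). The second follows from (7) and (9) with $F=A$ and $a=d$.

*Step 3: cutting off small eigenvalues.* If $\kappa>1$, the third bound follows from the first, so assume $\kappa\le1$. Set $\lambda=(nN)^{-1/3}$.

We split $A=G+R$. On a heavy pair, let $G=A$ and $R=0$. On a light pair, let $\Pi$ project onto the eigenspaces of $M$ with eigenvalue above $\lambda$, and set

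$$G=\Pi A\Pi,\qquad R=A-G=A\Pi^\perp+\Pi^\perp A\Pi.$$

The projection $\Pi$ does not depend on $u$. On light pairs $GM^{-1}G\preceq\lambda^{-1}I$. Since $2^\ell N/\lambda=\kappa nN$, inequality (9) gives

$$\sum_{j\in S}\langle(\widetilde G^j)^2\rangle_S\le\kappa nN+2nH. \tag{10}$$

The remainder has small correlation with anything outside player $j$. Precisely, let $j\in S$, and let $Y(u)$ be Hermitian, block-diagonal, and act as the identity on the factor $\mathcal H_j$. Then

$$|\langle\widetilde R^jY\rangle_S|\le2^{\ell+1}\sqrt\lambda\;\langle Y^2\rangle_{S\setminus j}^{1/2}. \tag{11}$$

To prove this, fix a light pair $(j,\tau)$ and put $\varphi=\psi^{S\setminus j}_\tau$, which does not depend on $u$. By (5), the pair contributes $2^{\ell_j(\tau)}\mathbb E_u\langle\varphi,RY\varphi\rangle$ to $\langle\widetilde R^jY\rangle_S$. Since $Y$ commutes with $A$ and $\Pi$,

$$\langle\varphi,RY\varphi\rangle=\langle Y\varphi,A\Pi^\perp\varphi\rangle+\langle A\Pi^\perp\varphi,\Pi Y\varphi\rangle.$$

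This has modulus at most $2\|A\Pi^\perp\varphi\|\,\|Y\varphi\|$. By (4),

$$\mathbb E_u\|A\Pi^\perp\varphi\|^2\le\langle\varphi,\Pi^\perp M\Pi^\perp\varphi\rangle\le\lambda\|\varphi\|^2.$$

Cauchy–Schwarz over $u$ and $\tau$, together with $\|\Psi^{S\setminus j}\|=1$, proves (11).

*Step 4: a self-bounding inequality.* Define

$$T=\max_{S\subseteq[N]}\langle(\widetilde G^S)^2\rangle_S,\qquad\mu=N2^{\ell+1}\sqrt\lambda=2\kappa\sqrt{nN}.$$

For $j\ne k$ we have $\widetilde G^j\widetilde G^k=\widetilde A^j\widetilde A^k-\widetilde R^j\widetilde A^k-\widetilde G^j\widetilde R^k$. Sum over ordered pairs in $S$ and use (7):

$$\langle(\widetilde G^S)^2\rangle_S=\sum_{j\in S}\langle(\widetilde G^j)^2\rangle_S-\sum_{j\in S}\langle\widetilde R^j\widetilde A^{S\setminus j}\rangle_S-\sum_{j\in S}\langle\widetilde R^j\widetilde G^{S\setminus j}\rangle_S.$$

The first sum is bounded by (10). By (11) and (8), the second has modulus at most $\mu\sqrt{2nN}\le3\kappa nN$. By (11) and the definition of $T$, applied to the set $S\setminus j$, the third has modulus at most $\mu\sqrt T$. Therefore

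$$T\le4\kappa nN+2nH+\mu\sqrt T,$$

which implies $\sqrt T\le\mu+2\sqrt{\kappa nN}+\sqrt{2nH}$.

Finally, split (6) using $A=G+R$. Apply Cauchy–Schwarz to the $G$ part, and (11) with $Y=f$ to the $R$ part. Since $\kappa\le1$,

$$|\mathrm{Sens}|\le\sqrt T+\mu\le6\sqrt{\kappa nN}+\sqrt{2nH}.$$

Squaring gives the third bound. ∎

**Proof of Theorem 1.** Suppose the players write at most $C$ bits in expectation for every $P$. Put $B=\lfloor40C\rfloor$. Stop with an arbitrary output whenever the players are about to write bit $B+1$. By Markov's inequality, the success probability is still at least $9/10-1/40=7/8$.

At most $B$ players speak on any path, but their identities may vary and their shares need not be interchangeable. We reduce to exactly $B$ players as follows. The referee holds all of $\psi$. It shares with each of $B$ new players a maximally entangled pair whose local dimension is the original share dimension. When an original player is first due to speak, the referee teleports that player's share to the next unused new player, who takes over the role with her own sample.

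Only the referee writes additional bits. The samples are i.i.d., so (1) shows that the distribution of the output is unchanged.

Now apply Lemma 3 and Proposition 1 with $N=B$ and $H=B/\ell$. Writing $B=\beta n/\varepsilon^2$, we obtain, for every $\ell>0$,

$$2^{-16}\le\beta\cdot\min\Big\{2,\ \ \frac{2^\ell d}n+\frac2\ell,\ \ 72\cdot2^\ell\Big(\frac\beta{\varepsilon^2n}\Big)^{1/3}+\frac4\ell\Big\}.$$

We use each entry in turn, together with $2^{-\ell}\le1/\ell$.

- The first entry gives $\beta=\Omega(1)$.
- If $d<n$, take $\ell=\frac12\log(n/d)$. The second entry is at most $3/\ell$, so $\beta=\Omega(\log(n/d))$.
- If $\varepsilon^2n>1$, take $\ell=\frac1{12}\log(\varepsilon^2n)$. Either $\beta\ge\sqrt{\varepsilon^2n}$, or the third entry is at most $76/\ell$. In both cases $\beta=\Omega(\log(\varepsilon^2n))$.

Together these give $\beta=\Omega(\log(2+\varepsilon^2n+n/d))$. Since $C\ge B/40$, the theorem follows. ∎

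**Proof of Theorem 3.** Apply Lemma 3 and Proposition 1 with $H=0$. This gives

$$2^{-16}\,\frac{n^2}{\varepsilon^2}\le\min\big\{2nN,\ \ 2^\ell dN,\ \ 72\cdot2^\ell n^{1/3}N^{4/3}\big\}.$$

Solving each inequality for $N$ gives the three terms. ∎

## 4 Conclusion and Open Problems

With one sample per player and unlimited entanglement, learning a discrete distribution costs $\Theta(\frac n{\varepsilon^2}\log(2+\varepsilon^2n))$ bits. The lower bound of [1] therefore extends to entangled players exactly when $\varepsilon\ge n^{-1/2+\Omega(1)}$. Three questions remain.

1. Our protocol is interactive. Can simultaneous messages achieve the same bound for every $\varepsilon$?

2. Shares of dimension $n^{1-\Omega(1)}$ save at most a constant factor, while our protocol uses much larger ones. Is Theorem 1 tight for every $d$?

3. What is the optimal number of entangled players when each may write only $\ell$ bits, or when each holds several samples?

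## References

[1] I. Diakonikolas, E. Grigorescu, J. Li, A. Natarajan, K. Onak, L. Schmidt. Communication-efficient distributed learning of discrete probability distributions. NeurIPS, 2017.

[2] Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. arXiv:1802.08417.

[3] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

[4] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I and II. IEEE Trans. Inf. Theory, 2020.

[5] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Interactive inference under information constraints. IEEE Trans. Inf. Theory, 2022.

[6] W.-N. Chen, A. Özgür. $L_q$ lower bounds on distributed estimation via Fisher information. arXiv:2402.01895.

[7] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Distributed estimation with multiple samples per user: sharp rates and phase transition. NeurIPS, 2021.

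[8] D. Yuan, T. Guo, Z. Huang. Adaptive refinement protocols for distributed distribution estimation under $\ell^p$-losses. arXiv:2410.06884.

[9] M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.

[10] K. Chen, M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864.

[11] A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. J. Phys. A, 2008.

[12] M. Hayashi. Comparison between the Cramér–Rao and the mini-max approaches in quantum channel estimation. Commun. Math. Phys., 2011.

[13] F. Albarelli, R. Demkowicz-Dobrzański. Probe incompatibility in multiparameter noisy quantum metrology. Phys. Rev. X, 2022.

[14] J. I. Cirac, W. Dür, B. Kraus, M. Lewenstein. Entangling operations and their implementation using a small amount of entanglement. Phys. Rev. Lett., 2001.

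[15] D. W. Berry. Implementation of multipartite unitary operations with limited resources. arXiv:quant-ph/0608137.

[16] C. H. Bennett, D. P. DiVincenzo, P. W. Shor, J. A. Smolin, B. M. Terhal, W. K. Wootters. Remote state preparation. Phys. Rev. Lett., 2001.

[17] V. Bužek, R. Derka, S. Massar. Optimal quantum clocks. Phys. Rev. Lett., 1999.
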